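\documentclass[runningheads]{llncs}
\usepackage{times,microtype,mathtools,amssymb,enumitem,etoolbox}
\AtEndEnvironment{proof}{\phantom{}\qed}
\newtheorem{assumption}{Assumption}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vt}{\vartheta}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\bd}[2]{\mathcal{B}_\phi(#1,#2)}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Tight Stationarity Rates for Zeroth-Order Exponentiated Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Stationarity Rates for Exponentiated Mirror Descent}
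\institute{}
\maketitle

\begin{abstract}
The zeroth-order exponentiated mirror descent of Shao and Albayrak makes its own generalised gradient map smaller than $\epsilon$ with $\cO(\epsilon^{-4}\ln d)$ function values. That map can be of order $1/d$ at points that are far from stationary. We ask how long the method takes to become stationary in a sense that does not involve the mirror map, such as a small Frank-Wolfe gap. In high dimensions the answer is $\Theta(\epsilon^{-4}\ln^2d)$ iterations, even with exact gradients, and $\Theta(\epsilon^{-8}\ln^4d)$ function values for the best constant stepsize and batch size. The upper bounds hold for every convex regulariser and every closed convex subset of an $\ell_1$ ball. They contrast with the exponential lower bounds known for the ordinary entropy. The lower bounds use a slow helix and a Brownian ratchet that is powered by the noise of the Rademacher estimator.
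\end{abstract}

\section{Introduction}
We consider the composite problem
\[
\min_{x\in\cK}\{F(x)\coloneqq f(x)+h(x)\},\qquad f(x)=\E_\xi[f(x;\xi)],
\]
in which $f$ is smooth, possibly nonconvex and accessible only through function values. The convex function $h:\R^d\to\R$ and the closed convex set $\cK$ are known, and $\cK$ lies in an $\ell_1$ ball. For this setting, Shao and Albayrak \cite{SA} introduced ZO-ExpMD. Writing $x^{(i)}$ for coordinates, it is defined by
\begin{align}
\phi(x)&=\sum_{i=1}^d\Big(\big(|x^{(i)}|+\tfrac1d\big)\ln\big(d|x^{(i)}|+1\big)-|x^{(i)}|\Big),\notag\\
g_t&=\frac1{m\nu}\sum_{j=1}^m\big(f(x_t+\nu u_{t,j};\xi_{t,j})-f(x_t;\xi_{t,j})\big)u_{t,j},\label{eq:est}\\
x_{t+1}&=\argmin_{x\in\cK}\ \inner{g_t}{x}+h(x)+\eta_t\bd{x}{x_t}.\label{eq:md}
\end{align}
Here the $u_{t,j}$ are independent Rademacher vectors and $\mathcal B_\phi$ is the Bregman divergence of $\phi$. As in \cite{SA}, we call $\eta_t$ the stepsize, although a larger $\eta_t$ gives a shorter step. The output is $x_R$ with $R$ uniform on $\{1,\dots,T\}$, at a cost of $2mT$ function values. The generalised gradient map at $x_t$ is the vector $\eta_t(x_t-x_{t+1})$ obtained from \eqref{eq:md} with $g_t=\nabla f(x_t)$. The main result of \cite{SA} is that $\cO(\epsilon^{-2})$ iterations and $\cO(\epsilon^{-4}\ln d)$ function values bring its mean squared $\ell_1$ norm below $\epsilon^2$.

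This map barely sees coordinates near zero. Let $\cK$ be the unit $\ell_1$ ball, $h=0$, $f(x)=x^{(1)}$ and $\eta\ge1$. At the origin the map has $\ell_1$ norm $\eta(e^{1/\eta}-1)/d\le2/d$. The origin therefore passes the test once $d\ge2/\epsilon$, although it is an interior point with a unit gradient. We use two measures that do not depend on $\phi$:
\begin{align*}
\gap(x)&=\max_{x'\in\cK}\big\{\inner{\nabla f(x)}{x-x'}+h(x)-h(x')\big\},\\
\cS(x)^2&=2L\max_{x'\in\cK}\big\{\inner{\nabla f(x)}{x-x'}+h(x)-h(x')-\tfrac L2\norm{x-x'}_1^2\big\},
\end{align*}
where $L$ is the smoothness constant. The first is the Frank-Wolfe gap. The second is the $\ell_1$ version of the measure used in \cite{KNS}, and $\cS(x)=\norm{\nabla f(x)}_\infty$ in the absence of $h$ and $\cK$. \emph{Does ZO-ExpMD make these quantities small at a cost polylogarithmic in $d$, and if so, how fast?}

We answer this question up to constant factors. With the stepsize of \cite{SA}, the unmodified algorithm attains $\E[\cS(x_R)^2]\le\epsilon^2$ and $\E[\gap(x_R)]\le\epsilon$ with
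\[
\cO\Big(\frac{\ln^2d}{\epsilon^4}\Big)\text{ iterations}\qquad\text{and}\qquad\cO\Big(\frac{\ln^4d}{\epsilon^8}\Big)\text{ function values.}
\]
For $d^{-1/6}\le\epsilon\le c/\ln d$, both orders are tight, including the logarithms, and no other constant stepsize or batch size improves them. The iteration bound remains tight for exact gradients with arbitrary stepsizes $\eta_t\ge1/4$, which covers the adaptive rule of \cite{SA}. The loss is caused by the update rule: a damped version of the same step reaches gap $\epsilon$ with $\cO(\epsilon^{-4}\ln d)$ function values.

The exponents have a simple explanation. A coordinate at zero with gradient $\epsilon$ needs about $\epsilon^{-1}\ln d$ iterations to grow to a visible size. If the other coordinates travel a distance $\epsilon$ in that time, its gradient can change sign first. Motion at speed $v\approx\epsilon^2/\ln d$ thus keeps the gap above $\epsilon$. We show that a bounded objective can sustain this speed for $v^{-2}$ iterations, and that the estimation noise can sustain it unless $m\eta$ exceeds $v^{-2}$.

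Section~\ref{sec2} discusses earlier work, Section~\ref{sec3} contains the results, and Section~\ref{sec4} lists what remains open. The longer proofs are in the appendix.

\section{Related Work}\label{sec2}
Nonconvex stochastic mirror descent is usually analysed through measures built from its own Bregman divergence. Examples are the generalised gradient map \cite{GLZ}, the Bregman proximal map \cite{ZH} and the Bregman forward-backward envelope \cite{FH}. The variance-reduced successor of ZO-ExpMD \cite{SSA} attains $\tilde\cO(\epsilon^{-3}\ln^2d)$, again for the generalised gradient map. Such bounds can be converted into ordinary stationarity when $\nabla\phi$ is Lipschitz \cite{ZH}. Here its Lipschitz constant is $d$, so the conversion loses a polynomial factor. For kernels whose gradient diverges at the boundary, Chen, Li and So \cite{CLS} showed that Bregman residuals can vanish at non-stationary points and that the iterates can stay near them arbitrarily long. The example above is a finite-$d$ form of their observation. Anagnostides et al.\ \cite{APPS} proved that multiplicative weights can need exponentially many steps to approach a stationary point of a potential game. To our knowledge, neither a polylogarithmic upper bound nor a tight rate was known for $\gap$ or $\cS$ under \eqref{eq:md}. Other methods handle high dimensions through linear minimisation \cite{RSPS} or non-smooth proximal terms \cite{XBL}, and our lower bounds do not apply to them.

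The proofs borrow several ideas. Weights that cannot become too small give a regret bound on every time window, as in tracking the best expert \cite{HW}. Our helix is a quantitative relative of Whitney's function that is non-constant on a connected critical set \cite{W35}, and it is built from Assouad's embedding \cite{As}. Noise-induced transport in a periodic potential is the ratchet effect of statistical physics \cite{Re}, and circulation of SGD under anisotropic noise was described in \cite{CS}. We analyse our ratchet with correctors, as in periodic homogenisation \cite{BLP}.

\section{Algorithms and Analysis}\label{sec3}
\subsection{Assumptions and Basic Estimates}
We work under the hypotheses of \cite{SA}.
\begin{assumption}\label{a1}
Each $f(\cdot;\xi)$ is $G$-Lipschitz and has an $L$-Lipschitz gradient on $(\R^d,\norm{\cdot}_2)$, and $\E[\nabla f(x;\xi)]=\nabla f(x)$.
\end{assumption}
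\begin{assumption}\label{a2}
Every $x\in\cK$ satisfies $\norm{x}_1\le D$ and $0\le F(x)\le B$.
\end{assumption}
A problem is \emph{normalised} if these hold with $G=L=D=B=1$. Throughout, $x_1\in\cK$, $d\ge3$ and $\Lambda=\ln(d(D+1))$. The symbols $C$ and $\cO(\cdot)$ involve absolute constants only.

The two measures are related by
\begin{equation}\label{eq:rel}
\gap(x)\le\max\{2D\,\cS(x),\ \cS(x)^2/L\}.
\end{equation}
To see this, move a fraction $r\in(0,1]$ of the way from $x$ to a point attaining the gap. Convexity gives $\cS(x)^2/(2L)\ge r\gap(x)-2LD^2r^2$. Now take $r=\min\{1,\cS(x)/(2LD)\}$, or let $r\to0$ if $\cS(x)=0$.

The coordinates of $\nabla\phi(x)$ are $\sgn(x^{(i)})\ln(d|x^{(i)}|+1)$. They are bounded by $\Lambda$ on $\cK$, so
\begin{equation}\label{eq:breg}
\bd{x'}{x}\le\inner{\nabla\phi(x')-\nabla\phi(x)}{x'-x}\le2\Lambda\norm{x'-x}_1\qquad(x,x'\in\cK).
\end{equation}
The optimality condition of \eqref{eq:md} and the three-point identity give, for all $x'\in\cK$,
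\begin{equation}\label{eq:opt}
\begin{split}
\inner{g_t}{x_{t+1}-x'}+h(x_{t+1})-h(x')&\le\eta_t\inner{\nabla\phi(x_{t+1})-\nabla\phi(x_t)}{x'-x_{t+1}}\\
&\le\eta_t\big(\bd{x'}{x_t}-\bd{x'}{x_{t+1}}\big).
\end{split}
\end{equation}
We split the error $e_t=g_t-\nabla f(x_t)$ as $\zeta_t+\beta_t$, where
\[
\zeta_t=\frac1m\sum_{j=1}^m\inner{\nabla f(x_t;\xi_{t,j})}{u_{t,j}}u_{t,j}-\nabla f(x_t).
\]
Smoothness gives $\norm{\beta_t}_\infty\le L\nu d/2$. Given the past, each coordinate of $\zeta_t$ is centred and, by Hoeffding's inequality, has sub-Gaussian norm $\cO(G/\sqrt m)$. For $\nu\le1/(d\sqrt T)$, the conditional expectation $\E_t$ therefore satisfies
\begin{equation}\label{eq:mom}
\E_t\big[(e_t^{(i)})^2\big]\le C\Big(\frac{G^2}m+\frac{L^2}T\Big),\qquad
\E_t\big[\norm{e_t}_\infty^4\big]\le C\Big(\frac{G^2\Lambda}m+\frac{L^2}T\Big)^2.
\end{equation}

\subsection{A Polylogarithmic Upper Bound}
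In this subsection, Assumptions~\ref{a1} and \ref{a2} hold and
\begin{equation}\label{eq:par}
\eta_t=\eta=L(D+1),\quad\nu\le\frac1{d\sqrt T},\quad m\ge\frac{G^2\Lambda^2}{\eta^2},\quad Q^2\coloneqq\frac{LB+L^2}T+\frac{G^2}m.
\end{equation}
For the analysis, we let the algorithm run beyond $T$ with the same parameters. The first lemma bounds the movement of the iterates. Its proof, given in the appendix, measures the noise in the local norm of $\phi$, which avoids a factor $\ln d$ in the term $G^2/m$.

\begin{lemma}\label{l:move}
For every $j\ge0$, we have $\frac{L^2}T\sum_{t=j+1}^{j+T}\E[\norm{x_{t+1}-x_t}_1^2]\le CQ^2$.
\end{lemma}

One short step does not certify stationarity, but a long run of short steps does.

\begin{lemma}\label{l:window}
For integers $s,W\ge1$, put $P_s=\sum_{t=s}^{s+W-1}\norm{x_{t+1}-x_t}_1$ and $Z_s=\frac1W\sum_{t=s}^{s+W-1}\norm{e_t}_\infty$. Then
\[
\cS(x_s)^2\le\frac{2L}W\sum_{j=1}^W\big(F(x_s)-F(x_{s+j})\big)+C\Big(L^2P_s^2+Z_s^2+\frac{\eta^2\Lambda^2}{W^2}\Big).
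\]
\end{lemma}
\begin{proof}
Let $l(x)=\inner{\nabla f(x_s)}{x}+h(x)$. Fix $x'\in\cK$ and set $r=\norm{x'-x_s}_1$. For $s\le t<s+W$, smoothness gives
\[
l(x_s)-l(x_{t+1})\le F(x_s)-F(x_{t+1})+\tfrac L2P_s^2.
\]
We also have $\norm{\nabla f(x_s)-g_t}_\infty\le LP_s+\norm{e_t}_\infty$ and $\norm{x_{t+1}-x'}_1\le P_s+r$. Hence \eqref{eq:opt} yields
\[
l(x_{t+1})-l(x')\le(LP_s+\norm{e_t}_\infty)(P_s+r)+\eta\big(\bd{x'}{x_t}-\bd{x'}{x_{t+1}}\big).
\]
Adding the two inequalities, averaging over $t$ and using \eqref{eq:breg}, we obtain
\[
\begin{split}
l(x_s)-l(x')\le{}&\frac1W\sum_{j=1}^W\big(F(x_s)-F(x_{s+j})\big)+\frac{3L}2P_s^2+Z_sP_s\\
&+\Big(LP_s+Z_s+\frac{2\eta\Lambda}W\Big)r.
\end{split}
\]
It remains to subtract $Lr^2/2$, maximise over $r$ and multiply by $2L$.
\end{proof}

\begin{theorem}\label{t:upper}
Under Assumptions~\ref{a1} and \ref{a2}, ZO-ExpMD with the parameters \eqref{eq:par} satisfies
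\[
\E[\cS(x_R)^2]\le C\big(L(D+1)\Lambda Q+Q^2\big).
\]
With exact gradients, the bound holds with $m=\infty$.
\end{theorem}
\begin{proof}
We average Lemma~\ref{l:window} over $s=1,\dots,T$. For $j\le W$, telescoping gives $\sum_{s\le T}(F(x_s)-F(x_{s+j}))\le WB$, so the first term contributes at most $2WQ^2$. The Cauchy-Schwarz inequality and Lemma~\ref{l:move} give $\frac{L^2}T\sum_{s\le T}\E[P_s^2]\le CW^2Q^2$. By \eqref{eq:mom} and $G\Lambda/\sqrt m\le\eta$, we have $\E[Z_s^2]\le C(\eta Q+Q^2)$. Altogether,
\[
\E[\cS(x_R)^2]\le C\big(W^2Q^2+\eta Q+\eta^2\Lambda^2/W^2\big).
\]
The choice $W=\lceil(\eta\Lambda/Q)^{1/2}\rceil$ proves the claim. With exact gradients, the same argument applies with $e_t=0$.
\end{proof}

\subsection{Matching Lower Bounds}
We construct problems with $G,L,B=\cO(1)$ and rescale them at the end. Let $M$ be a sufficiently large absolute constant. It is fixed last, and the constants in $C$ and $\cO(\cdot)$ do not depend on it. We set $\ell=\ln d$ and take
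\[
d^{-1/6}\le\gamma\le\frac1{M^3\ell},\qquad v=\frac{M\gamma^2}\ell,\qquad a=M^{-1/5},\qquad T\le v^{-4}.
\]
Then $Md^{-1/2}\le v\le\gamma/M^2$ and $T\le d^2$. An \emph{exact run} uses $g_t=\nabla f(x_t)$ and arbitrary $\eta_t\ge M^2$, and we put $\zeta_t=\beta_t=0$ for it. A \emph{zeroth-order run} uses \eqref{eq:est} with $\nu\le d^{-1/2}$ and a constant $\eta\ge M^2$. In both cases, $\tau_{s,t}=\sum_{r=s}^{t-1}1/\eta_r$ denotes the elapsed time. We write $|\cdot|$ for the Euclidean norm and identify $\R^2$ with $\mathbb C$.

Both hard instances follow one template. A \emph{driver} consists of absolute constants $k\ge2$ and $b_1,\dots,b_k>0$ with $\sum_ib_i\le3/16$, numbers $\rho\ge\gamma$ and $\sigma\ge0$, a function $\Phi:\R^k\to\R$, a set $\cZ\subset\R^k$ and a point $\vt_1\in\cZ$, such that
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\Phi$, $\nabla\Phi$ and the Lipschitz constant of $\nabla\Phi$ are $\cO(1)$ on $[-2,2]^k$;
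\item $|\vt|=\cO(1/M)$ and $|\nabla\Phi(\vt)|=\cO(\gamma)$ for $\vt\in\cZ$;
\item $\sigma\le2\min\{1,\gamma\sqrt{m\eta}\}$ in a zeroth-order run, and $\sigma=0$ in an exact run.
\end{enumerate}
Given a driver, split $x=(z,y,w)\in\R^k\times\R^2\times\R^n$ with $n=d-k-2$, and put
\[
\vt^{(i)}=\ln\frac{z^{(i)}+1/d}{b_i},\qquad q=\frac{\vt^{(1)}+\ii\vt^{(2)}}\rho,\qquad p(q)=\exp(\ii j_0\operatorname{Re}q).
\]
Here $j_0$ is the first positive zero of the Bessel function $J_0$. Thus $|p|=1$ everywhere, while $\int_0^{2\pi}p(e^{\ii\varphi})\,d\varphi=2\pi J_0(j_0)=0$. Fix a smooth cutoff $\chi$ that equals $1$ on $[-1,1]^k$ and vanishes outside $[-2,2]^k$. The instance has the unit $\ell_1$ ball as $\cK$, the regulariser $h=\gamma\norm{\cdot}_1$, and the deterministic loss
\[
f(x)=\chi(\vt)\Big(\Phi(\vt)-\gamma\sum_{i=1}^kz^{(i)}+4\gamma^2\sum_{j=1}^2p^{(j)}(q)\sin\frac{y^{(j)}}\gamma\Big)+\frac\sigma{\sqrt n}\sum_{i=1}^nw^{(i)}.
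\]
The first term is zero where $\vt$ is undefined. The map $z\mapsto\vt$ has bounded derivatives on the support of $\chi$, and $\rho\ge\gamma$. After adding a constant to $f$, Assumptions~\ref{a1} and \ref{a2} therefore hold with $D=1$ and $G,L,B=\cO(1)$. Since $f$ is nonlinear in only $k+2$ coordinates, $\norm{\beta_t}_\infty=\cO(\nu)=\cO(d^{-1/2})$.

The run starts at $\vt_1$ with $y_1=0$ and $w_1=0$. Let $t^*$ be the first time at which one of the conditions
\begin{equation}\label{eq:good}
\vt_t\in\cZ,\qquad\norm{y_t}_\infty\le d^{-1/2},\qquad\norm{w_t}_\infty\le\frac1{8d}
\end{equation}
fails, and let $\bar t=\min\{t^*,T\}$. Under \eqref{eq:good} we have $\norm{x}_1\le1/2$ and, with $E(\vt)=\diag(e^{-\vt^{(i)}}/b_i)$,
\begin{equation}\label{eq:grad}
\begin{gathered}
\nabla_zf+\gamma\mathbf 1=E(\vt)\nabla\Phi(\vt)+\cO(d^{-1/2}),\\
\frac{\partial f}{\partial y^{(j)}}=4\gamma p^{(j)}(q)\cos\frac{y^{(j)}}\gamma,\qquad\frac{\partial f}{\partial w^{(i)}}=\frac\sigma{\sqrt n}.
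\end{gathered}
\end{equation}
The block $z$ will keep moving, and $y$ will carry a large gradient without growing. The small gradient on $w$ only serves to create noise in \eqref{eq:est}. The next lemma, proved in the appendix, describes the run up to time $\bar t$. A superscript $z$ denotes the $z$ block of a vector.

\begin{lemma}\label{l:dyn}
With probability at least $1-d^{-2}$, and surely in an exact run, the following holds. For $s<t\le\bar t$,
\begin{equation}\label{eq:noise}
\Big\lVert\sum_{r=s}^{t-1}\frac{\zeta_r}{\eta_r}\Big\rVert_\infty\le C\frac{\sigma+\gamma}{\sqrt{m\eta}}\sqrt{\ell\tau_{s,t}}=\cO\big(\gamma\sqrt{\ell\tau_{s,t}}\big),
\end{equation}
where the middle term is read as $0$ in an exact run. For $t<\bar t$, the constraint in \eqref{eq:md} is inactive and
\begin{equation}\label{eq:dyn}
\vt_{t+1}-\vt_t=-\frac{g_t^z+\gamma\mathbf 1}{\eta_t}=-\frac{E(\vt_t)\nabla\Phi(\vt_t)+\zeta_t^z+\cO(d^{-1/2})}{\eta_t}.
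\end{equation}
\end{lemma}

We say that the run \emph{rotates} if $\vt_t\in\cZ$ for all $t\le\bar t$, and there are angles $\varphi_s$ and a number $\omega>0$ with $\omega=\cO(a)$ and $\gamma/\omega=\cO(a\ell)$ such that
\begin{equation}\label{eq:rot}
q_t=e^{\ii(\varphi_s+\omega\tau_{s,t})}+\cO(a)\qquad\text{whenever }s\le t\le\bar t\text{ and }\omega\tau_{s,t}\le7.
\end{equation}

\begin{lemma}\label{l:sleep}
If the event of Lemma~\ref{l:dyn} occurs and the run rotates, then $\gap(x)\ge\gamma/2$ on the convex hull of $x_1,\dots,x_T$.
\end{lemma}
\begin{proof}
Fix a coordinate $i$ in the block $y$ or $w$, and let $\theta_t$ be the $i$-th coordinate of $\nabla\phi(x_t)$. For $t<\bar t$, the value $\theta_{t+1}$ is obtained by soft-thresholding $\theta_t-g_t^{(i)}/\eta_t$ at level $\gamma/\eta_t$. Suppose that $\theta_t>0$, and let $s<t$ be the last time with $\theta_s\le0$, which exists because $\theta_1=0$. Then $\theta_{r+1}=\theta_r-(g_r^{(i)}+\gamma)/\eta_r$ for $s\le r<t$. Together with the symmetric case, this shows
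\begin{equation}\label{eq:soft}
|\theta_t|\le\max_{s\le t}\Big(\Big|\sum_{r=s}^{t-1}\frac{g_r^{(i)}}{\eta_r}\Big|-\gamma\tau_{s,t}\Big)\qquad(t\le\bar t).
\end{equation}
By \eqref{eq:noise} and Young's inequality, the $\zeta_r$ contribute at most $\frac\gamma2\tau_{s,t}+\cO(\gamma\ell)$ to this sum.

In the block $w$, the rest of $g_r^{(i)}$ is $\cO(d^{-1/2})\le\gamma/2$. Hence $|\theta_t|=\cO(\gamma\ell)\le1/10$, and $|x_t^{(i)}|=(e^{|\theta_t|}-1)/d\le1/(8d)$.

In the block $y$, the rest is $4\gamma p^{(j)}(q_r)+\cO(a\gamma)$ by \eqref{eq:grad}. Cut $[s,t)$ into consecutive intervals on which $\omega\tau\in[2\pi,2\pi+\omega]$, and a remainder on which $\omega\tau<2\pi$. On a full interval, \eqref{eq:rot} shows that $\omega\sum_rp(q_r)/\eta_r$ equals $\int_0^{2\pi}p(e^{\ii\varphi})\,d\varphi=0$ up to $\cO(a)$. Therefore
\[
\Big|\sum_{r=s}^{t-1}\frac{4\gamma p(q_r)}{\eta_r}\Big|\le\cO(a\gamma)\,\tau_{s,t}+\frac{8\pi\gamma}\omega.
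\]
Now \eqref{eq:soft} gives $|\theta_t|=\cO(a\ell)\le\ell/2$, so $|x_t^{(i)}|\le d^{-1/2}$.

Thus \eqref{eq:good} holds at $\bar t$, which means that $t^*>T$. Every point $x$ of the convex hull satisfies $\norm{x}_1\le1/2$, $\norm{\vt}_\infty<1$ and $\norm{y}_\infty\le d^{-1/2}\le\gamma^3$. Since $|p|=1$, one of the two derivatives $4\gamma p^{(j)}(q)\cos(y^{(j)}/\gamma)$ has modulus at least $2\gamma$. Moving that coordinate by $1/2$ against its derivative is feasible and raises $h$ by at most $\gamma/2$. Hence $\gap(x)\ge\gamma/2$.
\end{proof}

It remains to find drivers that rotate. The first handles small noise.

\begin{lemma}\label{l:helix}
There is a driver, depending only on $d$ and $\gamma$, with the following property. Consider an exact run, or a zeroth-order run with $m\eta>v^{-2}$. If $\tau_{1,T}\le(Mv)^{-2}$, then the run rotates on the event of Lemma~\ref{l:dyn}.
\end{lemma}
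\paragraph{Sketch of the proof} The function $\Phi$ is a valley of slope of order $v$ along a curve of length of order $1/v$, whose first two coordinates describe a circle of radius $\gamma$. The curve must fit into a bounded set, and points at different heights must be far enough apart for $\nabla\Phi$ to be Lipschitz. An embedding of $(\R,|\cdot|^{1/2})$ in the remaining coordinates achieves both. The full proof is in the appendix.

\medskip
The second driver handles large noise, and it needs no decrease of the objective.

\begin{lemma}\label{l:ratchet}
For $m\eta\le v^{-2}$, there is a driver, depending only on $d$, $\gamma$, $m$ and $\eta$, such that with probability at least $1-1/d$ the event of Lemma~\ref{l:dyn} occurs and the zeroth-order run rotates.
\end{lemma}
\paragraph{Sketch of the proof} The noise in \eqref{eq:dyn} is almost isotropic, whereas the matrix $E(\vt)$ is not if $b_1\ne b_2$. Because of this mismatch, a small periodic potential with period of order $\sigma/\sqrt{m\eta}$ produces a net drift of the same order. Two coefficients of the potential determine the direction of the drift. We vary them slowly so that the iterates follow a limit cycle. The full proof is in the appendix.

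\begin{theorem}\label{t:lower}
There is an absolute constant $c>0$ such that the following holds for $d^{-1/6}\le\epsilon\le c/\ln d$.
\begin{enumerate}[label=\alph*)]
\item There are a normalised problem and a starting point such that, for exact gradients, all stepsizes $\eta_t\ge1/4$ and all $T\le c\epsilon^{-4}\ln^2d$, the gap is at least $\epsilon$ on the convex hull of $x_1,\dots,x_T$.
\item For every $m\ge1$ and every constant $\eta\ge1/4$, there are a normalised problem and a starting point such that ZO-ExpMD with any $\nu\le d^{-1/2}$ satisfies the same conclusion with probability at least $1-1/d$, whenever
\[
T\le c\epsilon^{-4}\ln^2d\qquad\text{or}\qquad mT\le c\epsilon^{-8}\ln^4d.
\]
\end{enumerate}
In both parts, $f$ is deterministic, $\cK$ is the unit $\ell_1$ ball and $h$ is a multiple of $\norm{\cdot}_1$.
\end{theorem}
\begin{proof}
Take $\gamma=8M^2\epsilon$, which lies in the required range for small $c$. Dividing $f$, $h$ and all $\eta_t$ by $4M^2$ leaves the iterates unchanged. It makes the instance normalised, turns $\eta_t\ge M^2$ into $\eta_t\ge1/4$, and turns the gap $\gamma/2$ into $\epsilon$. We may therefore work with the unscaled instance. For small $c$, the two conditions on $T$ imply $T\le v^{-2}$ and $mT\le M^{-2}v^{-4}$, respectively. Either one gives $T\le v^{-4}$.

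In an exact run, $\tau_{1,T}\le T/M^2\le(Mv)^{-2}$. In a zeroth-order run with $m\eta>v^{-2}$, either condition gives $\tau_{1,T}\le T/\eta\le(Mv)^{-2}$. Lemma~\ref{l:helix} applies in these two cases, and Lemma~\ref{l:ratchet} applies if $m\eta\le v^{-2}$. Lemma~\ref{l:sleep} completes the proof.
\end{proof}

Since the theorem covers the convex hull, selecting the best iterate or averaging the iterates does not help. We can now answer the question of the introduction.

\begin{corollary}
Let $d^{-1/6}\le\epsilon\le c'/\ln d$ for a small absolute constant $c'$. Consider all choices of $T$, $m$, a constant $\eta>0$ and $\nu\le d^{-1/2}$ for which ZO-ExpMD guarantees $\E[\gap(x_R)]\le\epsilon$ on every normalised problem from every starting point. The least possible $T$ is $\Theta(\epsilon^{-4}\ln^2d)$, and the least possible $mT$ is $\Theta(\epsilon^{-8}\ln^4d)$. The same holds for the guarantee $\E[\cS(x_R)^2]\le\epsilon^2$.
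\end{corollary}
\begin{proof}
For the upper bounds, use Theorem~\ref{t:upper} with $T=m=\lceil C\epsilon^{-4}\ln^2d\rceil$, together with \eqref{eq:rel}. For $\eta\ge1/4$, the lower bounds follow from Theorem~\ref{t:lower} with $4\epsilon$ in place of $\epsilon$, together with \eqref{eq:rel}.

For $\eta<1/4$, take $\cK=[\frac12,1]\times\{0\}^{d-1}$ and $h=0$, and let $f$ be the $1$-Lipschitz Huber extension of $\frac12(x^{(1)}-\frac34)^2$. At an endpoint of $\cK$, the estimate $g_t^{(1)}$ is within $\nu/2\le1/20$ of the derivative $\pm1/4$. So $|g_t^{(1)}|/\eta>4/5$, while the first coordinate of $\nabla\phi$ varies by less than $\ln2$ on $\cK$. Started at an endpoint, the iterates alternate between the two endpoints forever, where the gap is $1/8$.
\end{proof}

\subsection{A Damped Step}
The slow rate can be avoided without changing the subproblem \eqref{eq:md}, so the coordinatewise elastic net solver of \cite{SA} can still be used. The remedy is to take a very long mirror step and to move only part of the way. A damped update appears in \cite{SSA} with other parameters, and the argument below is the standard Frank-Wolfe analysis \cite{RSPS}.

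\begin{proposition}
Consider a normalised problem and $\epsilon\in(0,1]$. Let $\hat x_t$ be the minimiser in \eqref{eq:md} for $\eta_t=\epsilon/\Lambda$, and set $x_{t+1}=x_t+\epsilon(\hat x_t-x_t)$. With $T=\lceil\epsilon^{-2}\rceil$, $m=\lceil\Lambda\epsilon^{-2}\rceil$ and $\nu=1/(d\sqrt T)$, we have $\E[\gap(x_R)]=\cO(\epsilon)$.
\end{proposition}
\begin{proof}
By minimality and \eqref{eq:breg}, $\inner{g_t}{\hat x_t-x'}+h(\hat x_t)-h(x')\le4\epsilon$ for all $x'\in\cK$. The smoothness of $f$ and the convexity of $h$ then give
\[
F(x_{t+1})-F(x_t)\le\epsilon\big(-\gap(x_t)+4\epsilon+2\norm{e_t}_\infty\big)+2\epsilon^2.
\]
Sum over $t$ and use $\E[\norm{e_t}_\infty]=\cO(\epsilon)$, which follows from \eqref{eq:mom}.
\end{proof}

\section{Conclusion}\label{sec4}
The offset $1/d$ in the entropy-like function is enough to make mirror descent reach stationary points of nonconvex composite problems at a cost polylogarithmic in $d$. In high dimensions, the exponents of $\epsilon$ are exactly twice those obtained for the generalised gradient map, both for iterations and for function values.

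Our lower bounds are worst-case statements and include the choice of the starting point. The bound on function values assumes a constant stepsize and batch size, because the ratchet is tuned to one noise level. We have not determined the corresponding rates for the adaptive rule of \cite{SA} with noisy gradients, or for the variance-reduced method of \cite{SSA}.

\appendix
\section{Missing Proofs}
\subsection{Standard Tools}
\begin{enumerate}[label=(T\arabic*),leftmargin=2.6em]
\item \emph{Azuma's inequality with a union bound.} Let $X_r$ be real martingale differences with conditional sub-Gaussian norms at most $K$. With probability at least $1-d^{-3}$, we have $|\sum_{r=s}^{t-1}X_r|\le CK\sqrt{(t-s)\ln d}$ for all $s<t\le d^2$.
\item \emph{Comparison with a flow.} Let $V$ be an $\cO(1)$-Lipschitz vector field, and let $h_r\in(0,\bar h]$ have sum at most $7$. Suppose that $|X_j-X_0-\sum_{r<j}h_rV(X_r)|\le\delta$ for all $j$. Then $X_j$ is within $\cO(\delta+\bar h|V(X_0)|)$ of the solution of $\dot X=V(X)$, $X(0)=X_0$, at time $\sum_{r<j}h_r$. Indeed, this solution has speed $\cO(|V(X_0)|)$, so it satisfies the same relation with error $\cO(\bar h|V(X_0)|)$, and the discrete Gr\"onwall inequality applies to the difference.
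\item \emph{Assouad's embedding} \cite{As}. There are absolute constants $k_0,C$ and a map $Y_0:\R\to\R^{k_0}$ with $|\varphi-\varphi'|^{1/2}\le|Y_0(\varphi)-Y_0(\varphi')|\le C|\varphi-\varphi'|^{1/2}$ for all $\varphi,\varphi'$.
\item \emph{The $C^{1,1}$ Whitney extension theorem} \cite{Gl,LG}. Let a function $\Phi_0$ and a vector field $g$ on a closed subset of $\R^k$ satisfy $|g(\vt')-g(\vt)|\le K|\vt'-\vt|$ and $|\Phi_0(\vt')-\Phi_0(\vt)-\inner{g(\vt)}{\vt'-\vt}|\le K|\vt'-\vt|^2$. Then $\Phi_0$ extends to a differentiable function on $\R^k$ whose gradient extends $g$ and is $C_kK$-Lipschitz.
\end{enumerate}

\subsection{Proof of Lemma~\ref{l:move}}
\begin{proof}
Write $\Delta=x_{t+1}-x_t$ and $c_i=|x_t^{(i)}|+1/d$, so that $\sum_ic_i\le D+1$. Put
\[
I_t=\inner{\nabla\phi(x_{t+1})-\nabla\phi(x_t)}{\Delta}=\int_0^1\sum_{i=1}^d\frac{(\Delta^{(i)})^2}{|x_t^{(i)}+r\Delta^{(i)}|+1/d}\,dr.
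\]
The denominators sum to at most $D+1$, and the $i$-th is at most $c_i+|\Delta^{(i)}|$. The Cauchy-Schwarz inequality gives $I_t\ge\norm{\Delta}_1^2/(D+1)$ and
\[
|\inner{e_t}{\Delta}|\le\frac\eta4I_t+\frac1\eta\Big(\sum_ic_i(e_t^{(i)})^2+\norm{e_t}_\infty^2\norm{\Delta}_1\Big).
\]
By smoothness, the first inequality of \eqref{eq:opt} with $x'=x_t$, and $\eta=L(D+1)$,
\[
\begin{split}
F(x_{t+1})-F(x_t)&\le-\eta I_t-\inner{e_t}{\Delta}+\frac L2\norm{\Delta}_1^2\\
&\le-\frac L4\norm{\Delta}_1^2+\frac1\eta\sum_ic_i(e_t^{(i)})^2+\frac1\eta\norm{e_t}_\infty^2\norm{\Delta}_1.
\end{split}
\]
The last term is at most $\frac L8\norm{\Delta}_1^2+2\norm{e_t}_\infty^4/(L\eta^2)$. Hence
\[
L^2\norm{\Delta}_1^2\le8L\big(F(x_t)-F(x_{t+1})\big)+\frac8{D+1}\sum_ic_i(e_t^{(i)})^2+\frac{16}{\eta^2}\norm{e_t}_\infty^4.
\]
The $c_i$ are determined by the past. By \eqref{eq:mom} and \eqref{eq:par}, the last two terms have expectation $\cO(G^2/m+L^2/T)$. Summing over any $T$ consecutive iterations proves the lemma.
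\end{proof}

\subsection{Proof of Lemma~\ref{l:dyn}}
\begin{proof}
For $r<t^*$, \eqref{eq:grad} and (ii) give $|\nabla f(x_r)|=\cO(\sigma+\gamma)$. Each coordinate of $\zeta_r1_{\{r<t^*\}}$ is therefore a martingale difference with sub-Gaussian norm $\cO((\sigma+\gamma)/\sqrt m)$. Applying (T1) to all $d$ coordinates and using (iii) gives \eqref{eq:noise}.

On this event, $(\norm{g_t}_\infty+\gamma)/\eta_t=\cO(\gamma\sqrt\ell)=\cO(1/M)$ for $t<\bar t$. Let $x^+$ minimise the objective of \eqref{eq:md} over $\R^d$. Then $\nabla\phi(x^+)$ is the soft-thresholding of $\nabla\phi(x_t)-g_t/\eta_t$ at level $\gamma/\eta_t$. Each coordinate of $\nabla\phi$ changes by $\cO(1/M)$, so each $|x^{(i)}|+1/d$ changes by a factor $1+\cO(1/M)$. As $\norm{x_t}_1\le1/2$, we get $\norm{x^+}_1<1$ and $x_{t+1}=x^+$. In the block $z$, the coordinates of $\nabla\phi(x_t)$ are $\ln(db_i)+\vt_t^{(i)}\ge1$. They stay positive, so the thresholding subtracts $\gamma/\eta_t$. Together with \eqref{eq:grad}, this proves \eqref{eq:dyn}.
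\end{proof}

\subsection{Proof of Lemma~\ref{l:helix}}
\begin{proof}
\emph{The curve.} Convolve the map $Y_0$ of (T3) with a fixed smooth probability kernel, narrow enough that the values change by at most $1/4$, and translate the result. This gives a smooth map $Y$ with $Y(0)=0$, $|Y(\varphi)|\le C|\varphi|^{1/2}$, bounded derivatives of orders $1$ to $3$, and
\begin{equation}\label{eq:sep}
|Y(\varphi)-Y(\varphi')|\ge\tfrac12|\varphi-\varphi'|^{1/2}\qquad\text{for }|\varphi-\varphi'|\ge1.
\end{equation}
Put $k=k_0+2$, $\mu=\sqrt{v/\gamma}\le1/M$ and
\[
\Gamma(\varphi)=\gamma\big(\cos\varphi,\ \sin\varphi,\ \mu Y(\varphi)\big)\in\R^k.
\]
The image of $\Gamma$ is closed, $|\Gamma'|^2=\gamma^2(1+\cO(\mu))$, and $\Gamma'',\Gamma'''=\cO(\gamma)$.

Let $r_0=\mu\gamma/8$, so that $v=8\mu r_0$ and $v\gamma=64r_0^2$. We claim that a point $\vt$ with $\dist(\vt,\Gamma)<r_0$ has a unique nearest point $\Gamma(\varphi(\vt))$. Two nearest points are within $2r_0$ of each other. Their parameters differ by less than $1$ by \eqref{eq:sep}, and then by at most $\mu$ because of the first two coordinates. Between these parameters, $\frac12|\vt-\Gamma(\varphi)|^2$ has second derivative $\gamma^2(1+\cO(\mu))>0$, which proves the claim. By the implicit function theorem, $\varphi(\vt)$ is smooth on this tube, and
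\[
\nabla\varphi=\frac{\Gamma'}{|\Gamma'|^2-\inner{\vt-\Gamma}{\Gamma''}},\qquad|\nabla\varphi|=\frac{1+\cO(\mu)}\gamma,\qquad\nabla^2\varphi=\cO(\gamma^{-2}).
\]

\emph{The valley.} On the tube, define
\[
\Phi_0(\vt)=\tfrac12\dist(\vt,\Gamma)^2-v\gamma\,\varphi(\vt),\qquad\text{so that}\quad\nabla\Phi_0=(\vt-\Gamma(\varphi))-v\gamma\nabla\varphi.
\]
The two parts of the gradient are orthogonal, and $\nabla^2\Phi_0=\cO(1)$. On the thinner tube $\mathcal N=\{\dist(\cdot,\Gamma)\le v\}$, we have $|\nabla\Phi_0|\le3v$.

We check the hypotheses of (T4) on $\mathcal N$ with $K=\cO(1)$. If $|\vt-\vt'|\le r_0/2$, the segment between the points lies in the wider tube and the Hessian bound applies. Otherwise $v\le|\vt-\vt'|$, and \eqref{eq:sep} gives
\[
v\gamma|\varphi(\vt)-\varphi(\vt')|\le\max\{64r_0^2,\ 4(|\vt-\vt'|+2v)^2\}=\cO(|\vt-\vt'|^2).
\]
Both hypotheses follow. We extend $\Phi_0$ from $\mathcal N$ to $\R^k$ and define the driver by
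\[
\begin{gathered}
b_i=\tfrac1{8k},\qquad\Phi=\tfrac1{8k}\Phi_0,\qquad\rho=\gamma,\qquad\sigma=0,\qquad\vt_1=\Gamma(0),\\
\cZ=\{\vt\in\mathcal N:|\varphi(\vt)|\le2/(M^2v\gamma)\}.
\end{gathered}
\]
Condition (i) holds because $\Phi_0(\vt_1)=0$ and $|\nabla\Phi_0(\vt_1)|\le3v$. On $\cZ$ we have $|\vt|\le v+\gamma+C\sqrt{v\gamma|\varphi|}=\cO(1/M)$, which gives (ii).

\emph{The motion.} Let $s<t\le\bar t$ with $\tau_{s,t}\le2$. On $\cZ$, we have $E\nabla\Phi=\nabla\Phi_0+\cO(v/M)$. The noise in \eqref{eq:noise} is $\cO(\gamma v\sqrt\ell)=\cO(v/M)$, and $d^{-1/2}\le v/M$. So \eqref{eq:dyn} gives
\[
\vt_t-\vt_s=-\sum_{r=s}^{t-1}\frac{\nabla\Phi_0(\vt_r)}{\eta_r}+\cO(v/M).
\]
By (T2), $\vt_t$ is within $\cO(v/M)$ of the gradient flow of $\Phi_0$ started at $\vt_s$ and run for time $\tau_{s,t}$. Along this flow, the distance to $\Gamma$ decays exponentially at rate $1$, so the flow stays in $\mathcal N$. The angle grows at rate $v\gamma|\nabla\varphi|^2=\omega(1+\cO(1/M))$, where $\omega=v/\gamma$.

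We apply this comparison on consecutive intervals of elapsed time between $1$ and $2$, and on a final shorter one. The contraction gives $\dist(\vt_t,\Gamma)=\cO(v/M)$ for all $t\le\bar t$. Each interval adds an error $\cO(\omega/M)$ to the angle, so
\[
\varphi(\vt_t)-\varphi(\vt_s)=\omega\tau_{s,t}+\cO\big(\omega(1+\tau_{s,t})/M\big)\qquad(s\le t\le\bar t).
\]
Since $\tau_{1,T}\le(Mv)^{-2}$, it follows that $\vt_t\in\cZ$ for all $t\le\bar t$. Moreover, $q_t=e^{\ii\varphi(\vt_t)}+\cO(v/\gamma)$, which gives \eqref{eq:rot}. Finally, $\omega\le M^{-2}$ and $\gamma/\omega=\ell/M$, so the run rotates.
\end{proof}

\subsection{Proof of Lemma~\ref{l:ratchet}}
\begin{proof}
\emph{A periodic potential with prescribed drift.} For $\alpha,\kappa\in\R^2$ and $A=\diag(A_1,A_2)=\diag(2,1)$, put
\[
U(\alpha,\kappa)=\cos\alpha_1\cos\alpha_2+\kappa_1\sin2\alpha_1+\kappa_2\sin2\alpha_2,\qquad N=-A\nabla_\alpha U.
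\]
Let $\cD=N\cdot\nabla_\alpha$, let $\triangle$ be the Laplacian in $\alpha$, and let a bar denote the mean over $\alpha\in[0,2\pi]^2$. We define $\R^2$-valued trigonometric polynomials with zero mean by
\[
-\triangle\psi_1=N,\qquad-\triangle\psi_2=\cD\psi_1,\qquad-\triangle\psi_3=\cD\psi_2-\overline{\cD\psi_2}.
\]
Their coefficients are polynomials in $\kappa$. The first components are
\begin{align*}
N^{(1)}&=A_1(\sin\alpha_1\cos\alpha_2-2\kappa_1\cos2\alpha_1),\\
\psi_1^{(1)}&=\tfrac{A_1}2(\sin\alpha_1\cos\alpha_2-\kappa_1\cos2\alpha_1),\\
\cD\psi_1^{(1)}&=\tfrac{A_1}2\big[\tfrac12\sin2\alpha_1\,(A_1\cos^2\alpha_2-A_2\sin^2\alpha_2)-2A_1\kappa_1\cos3\alpha_1\cos\alpha_2\\
&\qquad\quad-2A_1\kappa_1^2\sin4\alpha_1+2A_2\kappa_2\sin\alpha_1\sin\alpha_2\cos2\alpha_2\big].
\end{align*}
The second components follow by exchanging the indices. In particular, $\overline{\cD\psi_1}=0$, so $\psi_2$ exists. Next, $\operatorname{div}N=-\triangle H$ for
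\[
H=\tfrac{A_1+A_2}2\cos\alpha_1\cos\alpha_2+A_1\kappa_1\sin2\alpha_1+A_2\kappa_2\sin2\alpha_2.
\]
Integration by parts gives $\overline{\cD\psi_2}=\overline{\psi_2\triangle H}=-\overline{H\,\cD\psi_1}$. In the first component, only the product of the two $\sin2\alpha_1$ terms survives the average over $\alpha_1$. Hence
\[
\overline{\cD\psi_2}=-\tfrac1{16}\big(A_1^2(A_1-A_2)\kappa_1,\ A_2^2(A_2-A_1)\kappa_2\big)=\big(-\tfrac{\kappa_1}4,\ \tfrac{\kappa_2}{16}\big).
\]
Fix a smooth, compactly supported field $V$ with $V(q)=(\ii+1-|q|^2)q$ for $|q|\le2$, and set $\kappa(q)=(-4V^{(1)}(q),16V^{(2)}(q))$. For $\kappa=\kappa(q)$, the function $\psi=a\psi_1+a^2\psi_2+a^3\psi_3$ satisfies
\begin{equation}\label{eq:cell}
aN+a\cD\psi+\triangle\psi=a^3V(q)+a^4\cD\psi_3=a^3\big(V(q)+\cO(a)\big).
\end{equation}

\emph{The driver.} Take $k=2$, $(b_1,b_2)=(\frac1{16},\frac18)$ and
\[
\begin{gathered}
\lambda=\max\Big\{v,\frac{M\gamma}{\sqrt{m\eta}}\Big\},\qquad\sigma=\lambda\sqrt{2m\eta},\qquad\rho=\max\{\gamma,M\lambda\ell\},\\
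\Phi(\vt)=\frac{a\lambda^2}8\,U\big(\vt/\lambda,\kappa(\vt/\rho)\big),\qquad\cZ=\{|\vt|\le2\rho\},\qquad\vt_1=(\rho,0).
\end{gathered}
\]
From $M^2\le m\eta\le v^{-2}$ and $\gamma\ell\le M^{-3}$, we obtain
\begin{equation}\label{eq:scales}
v\le\lambda\le\gamma,\quad M\gamma\le\sigma\le\sqrt2,\quad\rho\le\frac1{M^2},\quad\frac{\lambda\ell}\rho\le\frac1M,\quad\frac{\gamma\rho}\lambda\le\frac\ell M.
\end{equation}
Since $\nabla\Phi=\cO(\lambda)$ and $\nabla^2\Phi=\cO(1)$, conditions (i) to (iii) hold.

\emph{One step.} Let $t<t^*$ and $\Delta_t=-(g_t^z+\gamma\mathbf 1)/\eta$. Functions of $(\alpha,\kappa)$ are now evaluated at $(\vt_t/\lambda,\kappa(q_t))$. On $\cZ$, we have $E=8A+\cO(\rho)$. By \eqref{eq:grad}, \eqref{eq:scales} and $d^{-1/2}\le\lambda/M$,
\[
\Delta_t=\frac\lambda\eta\big(aN+\cO(1/M)\big)-\frac{\zeta_t^z}\eta.
\]
For a fixed vector $g$, the expectation of $\inner{g}{u}^2u^{(i)}u^{(j)}$ is $|g|^2$ if $i=j$ and $2g^{(i)}g^{(j)}$ otherwise. Here $|\nabla f|^2=\sigma^2+\cO(\gamma^2)$ and $\nabla_zf=\cO(\gamma)$. The conditional covariance of $\zeta_t^z$ is therefore $(\sigma^2I+\cO(\gamma^2))/m$. Using $\sigma\ge M\gamma$ and $\eta\ge M^2$, we get
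\[
\E_t[\Delta_t]=\frac\lambda\eta\big(aN+\cO(1/M)\big),\qquad\E_t[\Delta_t\Delta_t^\top]=\frac{2\lambda^2}\eta\big(I+\cO(1/M)\big).
\]
Moreover, $|\Delta_t|$ has conditional sub-Gaussian norm $\cO(\lambda/\sqrt\eta)$, so $\E_t[|\Delta_t|^3]=\cO(\lambda^3/(M\eta))$.

Define the corrected position $\Psi(\vt)=\vt+\lambda\psi(\vt/\lambda,\kappa(\vt/\rho))$. Since $\lambda/\rho\le1/M$, its derivatives on all of $\R^2$ satisfy
\[
\nabla\Psi=I+\nabla_\alpha\psi+\cO(\tfrac1M),\quad\nabla^2\Psi=\tfrac1\lambda\big(\nabla_\alpha^2\psi+\cO(\tfrac1M)\big),\quad\nabla^3\Psi=\cO(\lambda^{-2}).
\]
Taylor's formula, \eqref{eq:cell} and $1/M=a^5$ now give
\begin{equation}\label{eq:drift}
\begin{split}
\E_t[\Psi(\vt_t+\Delta_t)-\Psi(\vt_t)]&=\frac\lambda\eta\big(aN+a\cD\psi+\triangle\psi+\cO(1/M)\big)\\
&=\frac{a^3\lambda}\eta\big(V(q_t)+\cO(a)\big).
\end{split}
\end{equation}

\emph{The motion.} The map $\Psi$ is $\cO(1)$-Lipschitz. After centring, and setting them to zero for $t\ge t^*$, the increments in \eqref{eq:drift} are martingale differences with sub-Gaussian norm $\cO(\lambda/\sqrt\eta)$. Apply (T1) to their two coordinates and intersect with the event of Lemma~\ref{l:dyn}. The intersection has probability at least $1-d^{-2}-2d^{-3}\ge1-1/d$. On it, $\vt_{t+1}=\vt_t+\Delta_t$ for $t<\bar t$.

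Put $\omega=a^3\lambda/\rho$. Summing the increments, dividing by $\rho$ and using $\Psi(\vt)=\vt+\cO(\lambda)$, we find for $s<t\le\bar t$ that
\[
q_t-q_s=\frac\omega\eta\sum_{r=s}^{t-1}V(q_r)+\cO\Big(a\omega\tau_{s,t}+\frac\lambda\rho+\frac\lambda\rho\sqrt{\ell\tau_{s,t}}\Big).
\]
If $\omega\tau_{s,t}\le7$, then $\lambda^2\ell\tau_{s,t}/\rho^2\le7\lambda\ell/(a^3\rho)\le7a^2$, so the error is $\cO(a)$. By (T2), $q_t$ is then within $\cO(a)$ of the flow of $V$ started at $q_s$ and run for time $\omega\tau_{s,t}$.

On the annulus $\frac12\le|q|\le\frac32$, this flow turns at unit angular speed and decreases $\big||q|-1\big|$ exponentially at rate at least $3/4$. We have $q_1=1$. Induction over intervals with $\omega\tau\in[1,2]$, followed by a final shorter one, gives $|q_t|=1+\cO(a)$ for all $t\le\bar t$. Thus $\vt_t\in\cZ$, and \eqref{eq:rot} holds with $\varphi_s=\arg q_s$. Finally, \eqref{eq:scales} gives $\omega\le1/M$ and $\gamma/\omega\le\ell/(a^3M)=a^2\ell$, so the run rotates.
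\end{proof}

\end{document}
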